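# Time–Sample Trade-offs in Reinforcement Learning with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with linear optimal value functions $Q^*$ and $V^*$ has a computational-statistical gap: polynomially many samples suffice, but polynomial time does not unless NP=RP. Known lower bounds charge samples and computation to a single budget. They do not say how much time sample efficiency costs, or whether extra samples buy speed.

We answer both questions for deterministic transitions and a constant number of actions. Suppose the feature dimension $d$ is polynomial in the horizon $H$ and at least $H^2$. Under the Randomized Exponential Time Hypothesis, the optimal running time with $N$ samples is $\exp(\tilde\Theta(H/\log N))$, for all $N$ from a fixed polynomial up to $2^{\sqrt H}$. In particular, sample efficient learning takes time $\exp(\tilde\Theta(H))$, although $\exp(\tilde O(\sqrt H))$ is possible with more samples. The upper bound is unconditional. It comes from a new algorithm that acts optimistically with respect to a sum-of-squares pseudo-distribution over value functions. To our knowledge, this is the first sample efficient algorithm for the problem whose running time is polynomial in $d$ at every fixed horizon and singly exponential in $H\log d$ in general, without searching the tree of action sequences.

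## 1 Introduction

Suppose that the optimal value functions $Q^*$ and $V^*$ of an MDP are linear in known $d$-dimensional features. This is enough for sample efficient reinforcement learning [DKL+21, WAJ+21]. Kane, Liu, Lovett and Mahajan [KLLM22] showed that it is not enough for computationally efficient learning, even with two actions and deterministic transitions. Their reduction hides a satisfying assignment in rewards that are too small for the learner to notice. The argument depends on the learner drawing few samples, and it gives nothing once the learner can measure those rewards. This suggests a finer question: *how much running time does each additional sample save?*

Three points of the picture are known.

- TensorPlan [WAJ+21] uses polynomially many samples. It repeatedly solves a non-convex problem in $d$ variables, for which known methods take time exponential in $d$.
- The algorithm of [KLL+23] takes time $\exp(\tilde O(\sqrt H))$, but its sample bound is equally large.
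- When rewards are noiseless, polynomial time suffices [WV13].

On the other side, the best lower bounds [KLL+23] are $\exp(\tilde\Omega(\min(d,H)^{1/4}))$, and $\exp(\tilde\Omega(\sqrt H))$ when $d\ge H^{\log H}$. These results leave room for an algorithm with polynomially many samples and time $\exp(\tilde O(\sqrt H))$. They also leave room for the opposite extreme, in which sample efficiency forces time exponential in $d$ even when $H$ is far smaller than $d$. We show that neither happens.

Trade-offs between data and time have been established in supervised learning [DGR99, SST12, DLS13]. Recent polynomial time algorithms for deterministic transitions assume Bellman completeness [MRO26] or linearity for every policy [KZW26], and so do not apply here.

### 1.1 Our Contributions

We work in the model of [KLLM22], which we now recall.

**Markov Decision Process (MDP).** An MDP has $k$ actions, a deterministic transition function $P$, and random rewards in $[0,1]$ with means $r(s,a)$. Every path from the start state $s_0$ reaches the end state $\bot$ within $H$ steps. A policy $\pi$ is a sequence of actions from $s_0$, and $V^\pi$ is its expected total reward. The optimal value functions satisfy
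$$V^*(\bot)=0,\qquad Q^*(s,a)=r(s,a)+V^*(P(s,a)),\qquad V^*(s)=\max_a Q^*(s,a).$$
They are *linear* in features $\psi$ if some $\theta\in\mathbb R^d$ satisfies $V^*(s)=\langle\psi(s),\theta\rangle$ and $Q^*(s,a)=\langle\psi(s,a),\theta\rangle$ for all $s,a$.

**Computational Problems.** Throughout, $k\ge2$ is a constant and $d\geq 2$.

> **Complexity problem** Linear-$k$-RL
>
> *Oracle:* transitions, features and rewards of a deterministic MDP with $k$ actions, horizon $H=O(d)$, and $Q^*,V^*$ linear in $d$-dimensional features.
>
> *Goal:* find a policy $\pi$ with $V^\pi>V^*(s_0)-1/4$.

Oracle inputs and outputs have $\mathrm{poly}(d)$ bits, so the features are exact rational vectors. By default, a reward call returns a sample. We also consider *$b$-bit rewards*, where a call returns an arbitrary number within $2^{-b}$ of $r(s,a)$.

The Randomized Exponential Time Hypothesis (rETH) [DHM+14] states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{cn}$.

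#### 1.1.1 An algorithm for every sample budget

Our main result is an algorithm with a parameter $L$ that exchanges samples for time.

**Theorem 1.1 (Upper bound).** *There is a constant $C$ such that, for every integer $1\le L\le H$, Linear-$k$-RL can be solved*

1. *from $b$-bit rewards with $b\ge C(H/L)\log d$, deterministically, with $\mathrm{poly}(d)$ oracle calls and in time $d^{O(L)}$;*
2. *from sampled rewards, with error probability $1/10$, using $\mathrm{poly}(d)$ transition and feature calls, $d^{O(H/L)}$ reward samples, and time $d^{O(L)}+d^{O(H/L)}$.*

*The polynomials and the implied constants do not depend on $L$.*

Taking $L=H$ gives $\mathrm{poly}(d)$ calls in total and time $d^{O(H)}$.

We start from the observation behind TensorPlan [WAJ+21]. At each state, some action has $Q^*(s,a)=V^*(s)$, so a product of $k$ linear forms vanishes at $\theta$. At most $d^k$ such products are linearly independent. TensorPlan looks for a vector satisfying all the products it has seen, and this is its expensive step.

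We never find such a vector. We solve a sum-of-squares relaxation [Par00, Las01] of degree $O(L)$, and show that its solution can be *played* for $L$ steps, including at states the algorithm has never seen. Each action is chosen by reweighting the solution, at a constant cost in degree.

Reweighting is a standard rounding tool [BKS14, BKS17]. Our use of it is related to the simulation of decision trees by low degree algebraic proofs [CEI96, Ber18]. The division of the horizon into blocks comes from [KLL+23], where each block is searched exhaustively.

#### 1.1.2 A matching lower bound for Linear-2-RL

**Theorem 1.2 (Lower bound).** *Assume rETH. There are constants $C_1,C_2\geq 2$ such that the following holds for every polynomial time computable $b=b(n)$ with $2\le b\le\mathrm{poly}(n)$. No randomized algorithm solves Linear-2-RL with horizon $C_1nb$ and feature dimension $C_1(n^2+nb)$ in time $2^{n/\log^{C_2}n}$ with error probability $1/10$, either from $b$-bit rewards or from at most $2^b/10$ reward samples.*

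The reduction uses the round-based search game of [WSG22, KLL+23] and the intermediate states of [KLLM22]. The new ingredient is a value function that is only *quadratic* in the hidden assignment, yet whose dependence on that assignment shrinks by a constant factor in every round. The construction in [KLL+23] that achieves this rate has logarithmic degree, and hence quasi-polynomial dimension.

Together, the two theorems determine the trade-off. Below, $\tilde\Theta$ hides $\mathrm{polylog}(H)$ factors. We take $d$, $\lceil\log N\rceil$ and $b$ to be nondecreasing, polynomial time computable functions of $H$.

**Corollary 1.3 (The trade-off).** *Assume rETH, let $H^2\le d\le\mathrm{poly}(H)$, and let $C$ be a large enough constant.*

1. *For $d^C\le N\le2^{\sqrt H}$, the optimal running time for Linear-$k$-RL with $N$ oracle calls is $\exp(\tilde\Theta(H/\log N))$.*
2. *For any fixed $\zeta>0$ and $C\log d\le b\le H^{1-\zeta}$, the optimal running time with $b$-bit rewards is $\exp(\tilde\Theta(H/b))$.*

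We point out two consequences.

- *The price of sample efficiency.* With polynomially many samples, the optimal time is $\exp(\tilde\Theta(H))$. This is the cost of trying all policies, up to logarithmic factors in the exponent. No algorithm can be both sample efficient and as fast as the one in [KLL+23].
- *Only reward precision matters.* The lower bound allows as many transition and feature calls as time permits, while the upper bound needs only polynomially many. For example, $L=\lceil\sqrt H\rceil$ gives time $\exp(\tilde O(\sqrt H))$ while visiting only $\mathrm{poly}(d)$ states.

Our algorithm uses deterministic transitions, exact features, and the linearity of both $Q^*$ and $V^*$. We leave open whether these can be relaxed, and whether $d^{O(H)}$ can be improved to $2^{O(H)}\mathrm{poly}(d)$ with polynomially many calls.

**Remainder of this paper.** Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2 and Corollary 1.3.

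## 2 Upper Bound for MDPs with $k$ actions

We cut the horizon into $J=\lceil H/L\rceil$ blocks of $L$ steps. Within a block, a semidefinite program of size $d^{O(L)}$ chooses the actions. Each block multiplies the estimation error by $\mathrm{poly}(d)$, so rewards are needed to accuracy $d^{-O(J)}$.

### 2.1 From MDPs to polynomial systems

For a vector or polynomial, $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. It is submultiplicative on polynomials.

**Normalization.** Let the rows of $\Psi$ be a maximal linearly independent set of features of reachable states and state-action pairs. We may replace $\theta$ by its projection $\Psi^\top(\Psi\Psi^\top)^{-1}\Psi\theta$. The entries of $\Psi\theta$ lie in $[0,H]$, so Cramer's rule gives a known bound $\|\theta\|_2\le2^{\mathrm{poly}(d)}$. After rescaling the features, we may therefore assume
$$\|\theta\|_2\le1,\qquad\|\psi(\cdot)\|_1\le F,$$
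for a known integer $F=2^{\mathrm{poly}(d)}$.

**Gap forms.** For a variable $x\in\mathbb R^d$, define
$$\delta_{s,a}(x)=\frac{\langle\psi(s)-\psi(s,a),x\rangle}{2F},\qquad g_s=\prod_{a=1}^k\delta_{s,a}.$$
Then $\|\delta_{s,a}\|_1\le1$. Since some action at $s$ is optimal, $g_s(\theta)=0$.

**Segments.** A *segment* from $s\neq\bot$ is a path $p=(u_0,a_0,\dots,u_\ell)$ with $u_0=s$, which stops after $L$ steps or on reaching $\bot$. Define
$$\mathrm{val}(p)=\sum_{t<\ell}r(u_t,a_t)+V^*(u_\ell),\qquad z(p)=\psi(s)-\sum_{t<\ell}\big(\psi(u_t)-\psi(u_t,a_t)\big).$$
Telescoping the Bellman equations gives $\mathrm{val}(p)=\langle z(p),\theta\rangle$. Also $0\le\mathrm{val}(p)\le V^*(s)$ and $\|z(p)\|_2\le3HF$.

**Pseudo-expectations.** Let $D=(k-1)L+1$. A *system* consists of a list $G$ of degree $k$ forms and four polynomials $c_0,\dots,c_3$ of degree at most two, where $c_0=1$ and $c_1=1-\|x\|_2^2$. A *solution* is a point at which every $g\in G$ vanishes and every $c_i$ is nonnegative.

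A *$\xi$-pseudo-expectation* for the system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[gf]=0\quad(g\in G),\qquad\tilde{\mathbb E}[c_if^2]\ge-\xi\|f\|_1^2\quad(0\le i\le3),$$
for all polynomials $f$ for which the argument has degree at most $2D$.

**Fact 2.1.** *Given a rational system and $0<\xi<1$, one can either find a rational $\xi$-pseudo-expectation or correctly report that the system has no solution. The time is polynomial in $(d+1)^{2D}$, the input length and $\log(1/\xi)$.*

*Proof.* The unknowns are the values of $\tilde{\mathbb E}$ on monomials, and the equalities define a rational affine subspace. Since $\|f\|_2\le\|f\|_1$, it suffices to find a point of this subspace at which the four matrices $(\tilde{\mathbb E}[c_imm'])_{m,m'}$, indexed by monomials, are $\succeq-\xi I$.

Suppose a solution exists. Evaluation at it is a point of the subspace, with coordinates in $[-1,1]$, at which all four matrices are positive semidefinite. The target set then contains a ball of the subspace around this point, whose inverse radius has polynomial bit length. The ellipsoid method [GLS88] either finds a point of the target set or shows that no such ball exists. ∎

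**Proposition 2.2.** *Let $\tilde{\mathbb E}$ be a $\xi$-pseudo-expectation, and let $\deg f\le D-1$ and $\|f\|_1\le1$.*

1. *If $q$ has degree at most two and is nonnegative on $\mathbb R^d$, then $\tilde{\mathbb E}[f^2q]\ge-(d+1)\|q\|_1\xi$.*
2. *If $\delta$ is a linear form with $\|\delta\|_1\le1$, then $\tilde{\mathbb E}[f^2\delta^2]\le\tilde{\mathbb E}[f^2]+2(d+1)^2\xi$.*

*Proof.* The $(d+1)\times(d+1)$ coefficient matrix of $q$ is positive semidefinite and has trace at most $\|q\|_1$. So $q=\sum_ie_i^2$ for affine functions $e_i$ with $\sum_i\|e_i\|_2^2\le\|q\|_1$. The first claim follows from $\|fe_i\|_1^2\le(d+1)\|e_i\|_2^2$.

For the second, write $1-\delta^2=c_1+q$ with $q=\|x\|_2^2-\delta^2$. This $q$ is nonnegative and $\|q\|_1\le d+1$, so the first claim applies. ∎

### 2.2 From pseudo-expectations to paths

Think of $\tilde{\mathbb E}$ as a distribution over candidates for $\theta$, and suppose $k=2$ and $\delta_{s,1}\delta_{s,2}=0$. If $\delta_{s,1}$ is almost always near zero, we take action 1. Otherwise we reweight by $\delta_{s,1}^2$, which forces $\delta_{s,2}=0$, and take action 2.

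The danger is that a later reweighting concentrates on the rare candidates for which an earlier action was bad. We prevent this by using doubly exponentially small thresholds at earlier steps. They cost bits of arithmetic but no samples, because the products $g_s$ are known exactly.

**Rollout.** Fix $0<\tau<1$ and let $\tau_t=\tau^{k^{L-1-t}}$ for $0\le t<L$. Start at $u_0=s$ with the polynomial $f_0=1$. At state $u_t$, *abort* if $g_{u_t}\notin\mathrm{span}(G)$. Otherwise compute
$$\mu_i=\tilde{\mathbb E}\big[(f_t\,\delta_{u_t,1}\cdots\delta_{u_t,i})^2\big],\qquad0\le i\le k.$$
Let $a_t$ be the least $i\ge1$ with $\mu_i\le\tau_t\mu_{i-1}$. Take action $a_t$ and set
$$f_{t+1}=f_t\,\delta_{u_t,1}\cdots\delta_{u_t,a_t-1}.$$
Stop after $L$ steps or on reaching $\bot$.

**Proposition 2.3.** *The rollout is well defined. Suppose it completes a segment of length $\ell$. Write $f=f_\ell$, $\mu=\tilde{\mathbb E}[f^2]$ and $\delta_t=\delta_{u_t,a_t}$. Then $\deg f\le D-1$, $\|f\|_1\le1$, $\mu\ge\tau^{k^L}$, and*
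$$\tilde{\mathbb E}[f^2\delta_t^2]\le\tau\mu+2kL(d+1)^2\xi\qquad\text{for all }t<\ell.$$

*Proof.* The polynomial $f_t$ is a product of at most $(k-1)t$ gap forms. This gives the degree and norm bounds, and shows that each $\mu_i$ involves degree at most $2D$.

Assume inductively that $\mu_0=\tilde{\mathbb E}[f_t^2]>0$. Since $g_{u_t}\in\mathrm{span}(G)$, we have $\mu_k=\tilde{\mathbb E}[g_{u_t}\cdot g_{u_t}f_t^2]=0$. If no $i<k$ qualifies, then $\mu_{k-1}>0$, and so $i=k$ qualifies. Hence $a_t$ exists, and by its definition
$$\tilde{\mathbb E}[f_{t+1}^2]\ge\tau_t^{k-1}\,\tilde{\mathbb E}[f_t^2]>0,\qquad\tilde{\mathbb E}[f_{t+1}^2\delta_t^2]\le\tau_t\,\tilde{\mathbb E}[f_{t+1}^2].\tag{1}$$
The thresholds satisfy
$$\prod_{0\le t'<L}\tau_{t'}^{k-1}=\tau^{k^L-1},\qquad\prod_{t<t'<L}\tau_{t'}^{k-1}=\tau_t/\tau.$$
So the first inequality in (1) gives $\mu\ge\tau^{k^L}$ and $\tau_t\tilde{\mathbb E}[f_{t+1}^2]\le\tau\mu$. The second inequality in (1) then gives $\tilde{\mathbb E}[f_{t+1}^2\delta_t^2]\le\tau\mu$.

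Finally, $f\delta_t$ is $f_{t+1}\delta_t$ times at most $kL$ gap forms, and it has degree at most $D$. Removing these forms one at a time with Proposition 2.2(2) proves the claim. ∎

### 2.3 From paths to policies

**Parameters.** Choose an integer $\Lambda=\mathrm{poly}(d)$ such that, with $\Gamma=4\Lambda+6$,
$$2^\Lambda>\big(1+\Lambda(24HF)^2\Gamma^{2H}\big)^d.\tag{2}$$
This is possible because the logarithm of the right side is $O(d(\log F+H\log\Lambda))$. Block $j\in\{0,\dots,J-1\}$ works at accuracy $\eta_j=\Gamma^{-j-1}/8$. Mean rewards are estimated to accuracy $\nu=\eta_{J-1}/(2L)$, by numbers in $[0,1]$ with $\mathrm{poly}(d)$ bits.

**Stored data.** The algorithm keeps one list $G$ of products $g_s$. For each block $j$, it also keeps a list $\mathcal D_j$ of pairs $(z,y)$, where $y$ is an estimate of $\langle z,\theta\rangle$. All lists start empty and persist across calls. Writing $\eta=\eta_j$, define
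$$\Sigma_j=\eta^2I+\sum_{(z,y)\in\mathcal D_j}zz^\top,\qquad E_j(x)=\eta^2\|x\|_2^2+\sum_{(z,y)\in\mathcal D_j}(\langle z,x\rangle-y)^2.$$

**Algorithm.** There are two procedures, both applied to states $s$ reached after $jL$ steps. The first tests whether value $v$ is achievable from $s$. It uses
$$\tau=\frac{\eta^2}{2F^2L^2},\qquad\xi=\frac{\eta\,\tau^{k^L}}{2K},$$
where $K=2^{\mathrm{poly}(d)}$ is fixed in the proof of Proposition 2.5.

> **Test$_j(s,v)$**
>
> 1. Apply Fact 2.1 to $G$, $c_2=\Lambda\eta^2-E_j(x)$ and $c_3=\langle\psi(s),x\rangle-v$. If it reports no solution, return "too high".
> 2. Run the rollout from $s$. If it aborts at a state $u$, add $g_u$ to $G$ and go to step 1.
> 3. Let $p$ be the completed segment. If $z(p)^\top\Sigma_j^{-1}z(p)\le1$, return $p$.
> 4. Otherwise, estimate the mean rewards along $p$. Estimate the value of its last state using Solve$_{j+1}$, or by $0$ if that state is $\bot$. Let $y$ be the sum of these estimates. Add $(z(p),y)$ to $\mathcal D_j$ and go to step 1.

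> **Solve$_j(s)$**
>
> 1. Set $v_-=0$ and $v_+=H$, and let $p$ be any segment from $s$.
> 2. While $v_+-v_->\eta_j$, call Test$_j(s,v)$ with $v=(v_-+v_+)/2$. If it returns "too high", set $v_+=v$. Otherwise set $v_-=v$ and replace $p$ by the returned segment.
> 3. Return the estimate $v_-$ and the segment $p$.

The main routine calls Solve$_0(s_0)$ and follows the returned segment. It then calls Solve$_1$ at the state reached, and continues until $\bot$. It outputs the concatenated actions. Segments in block $J-1$ end at $\bot$, so the recursion has depth at most $J$.

We first bound the stored data, using the determinant argument familiar from linear bandits [APS11].

**Proposition 2.4.** *At all times, $|G|\le d^k$ and $|\mathcal D_j|<\Lambda$ for every $j$.*

*Proof.* The members of $G$ are linearly independent forms of degree $k$. Each addition to $\mathcal D_j$ multiplies $\det\Sigma_j$ by $1+z^\top\Sigma_j^{-1}z>2$. Since $\|z\|_2\le3HF$ and $\eta_j\ge\Gamma^{-H}/8$, after $m$ additions we have
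$$2^m\le\det(\Sigma_j/\eta_j^2)\le\big(1+m(24HF)^2\Gamma^{2H}\big)^d.$$
By (2), $m$ never reaches $\Lambda$. ∎

**Correctness.** Call $\mathcal D_j$ *accurate* if $|\langle z,\theta\rangle-y|\le\eta_j$ for all of its pairs. In that case $E_j(\theta)\le\Lambda\eta_j^2$.

**Proposition 2.5.** *Suppose $\mathcal D_j$ is accurate and $0\le v\le H$. If Test$_j(s,v)$ returns "too high", then $V^*(s)<v$. If it returns a segment $p$, then $\mathrm{val}(p)\ge v-(2\Lambda+2)\eta_j$.*

*Proof.* If $V^*(s)\ge v$, then $\theta$ is a solution of the system. This proves the first claim.

For the second, write $\eta=\eta_j$, $\rho=2\Lambda\eta$ and $z=z(p)$. Let $f,\mu,\delta_t$ be as in Proposition 2.3. By the definition of $z$, every $x\in\mathbb R^d$ satisfies
$$v-\mathrm{val}(p)=-c_3(x)+2F\sum_{t<\ell}\delta_t(x)+\langle z,x-\theta\rangle.\tag{3}$$
We bound the last two terms by quadratics. The check in step 3 and Cauchy–Schwarz give
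$$\langle z,x-\theta\rangle^2\le(x-\theta)^\top\Sigma_j(x-\theta)\le2E_j(x)+2E_j(\theta)\le\rho^2-2c_2(x).$$
By the AM–GM inequality,
$$\langle z,x-\theta\rangle\le\frac\rho2+\frac{\langle z,x-\theta\rangle^2}{2\rho}\le\rho-\frac{c_2(x)}\rho,\qquad2F\delta_t\le\frac\eta L+\frac{F^2L}\eta\delta_t^2.$$
Substituting into (3) shows that the quadratic
$$q=\mathrm{val}(p)-v+\rho+\eta+\frac{F^2L}\eta\sum_{t<\ell}\delta_t^2-c_3-\frac{c_2}\rho$$
is nonnegative on all of $\mathbb R^d$.

Now apply Proposition 2.2(1) to $f^2q$. Use $\tilde{\mathbb E}[f^2c_i]\ge-\xi$ for $i=2,3$, and use Proposition 2.3 for the terms $\delta_t^2$. This yields
$$(v-\mathrm{val}(p)-\rho-\eta)\,\mu\le\frac{F^2L^2}\eta\,\tau\mu+\xi\left(\frac{2kL^3(d+1)^2F^2}\eta+1+\frac1\rho+(d+1)\|q\|_1\right).$$
All of $F$, $1/\eta$ and $\|q\|_1$ have a priori bounds of size $2^{\mathrm{poly}(d)}$. Let $K$ be the resulting bound on the last parenthesis. By the choice of $\tau$ and $\xi$, and since $\mu\ge\tau^{k^L}$, each of the two terms on the right is at most $\eta\mu/2$. Dividing by $\mu>0$ gives $\mathrm{val}(p)\ge v-\rho-2\eta$. ∎

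**Proposition 2.6.** *Suppose every reward estimate has error at most $\nu$. Then all lists remain accurate, and every call Solve$_j(s)$ returns $(v_-,p)$ with*
$$|v_--V^*(s)|\le\Gamma^{-j}/16,\qquad\mathrm{val}(p)\ge V^*(s)-\Gamma^{-j}/16.$$

*Proof.* We use backward induction on $j$. A number $y$ added to $\mathcal D_j$ estimates $\mathrm{val}(p)=\langle z(p),\theta\rangle$ with error at most $L\nu+\Gamma^{-j-1}/16\le\eta_j$. So $\mathcal D_j$ remains accurate.

By Proposition 2.5, the binary search maintains
$$v_--(2\Lambda+2)\eta_j\le\mathrm{val}(p)\le V^*(s)\le v_+.$$
It ends with $v_+\le v_-+\eta_j$. Both claims follow, because $(2\Lambda+3)\eta_j=\Gamma^{-j}/16$. ∎

### 2.4 Setting of Parameters

*Proof of Theorem 1.1.* Suppose the reward estimates have error at most $\nu$. The loss $V^*(s_0)-V^\pi$ of the output policy is the sum of $V^*(s)-\mathrm{val}(p)$ over its segments. By Proposition 2.6, this is at most $\sum_j\Gamma^{-j}/16\le1/8$.

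We next count calls. Solve$_j$ is called once by the main routine and once for each addition to $\mathcal D_{j-1}$, so at most $\Lambda$ times. Each call runs $O(\log(H/\eta_j))=\mathrm{poly}(d)$ tests. Every return to step 1 enlarges a list, which happens at most $d^k+J\Lambda$ times in total. So there are $\mathrm{poly}(d)$ semidefinite programs, rollouts, transition calls and feature calls.

Since $\log(1/\xi)=k^L\mathrm{poly}(d)$, each program and each rollout takes time $d^{O(L)}$.

At most $J\Lambda L\le2H\Lambda$ mean rewards are estimated, each to accuracy
$$\nu=\Gamma^{-J}/(16L)=d^{-O(H/L)}.$$
With $b$-bit rewards and $b\ge C(H/L)\log d$, one call per estimate suffices. With sampled rewards, we use $O(\nu^{-2}\log(H\Lambda))$ fresh samples per estimate. By Hoeffding's inequality and a union bound, all estimates are then accurate with probability at least $9/10$. ∎

## 3 Lower Bound for MDPs with 2 actions

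We reduce from a gap version of 3-SAT. Its hardness follows from sparsification [IPZ01] and the quasi-linear PCP theorem [Din07].

**Theorem 3.1 (see [KLL+23]).** *Under rETH there are constants $\Delta,\epsilon,C_0>0$ for which the following problem has no randomized algorithm with time $2^{n/\log^{C_0}n}$ and one-sided error $1/3$. The input is a 3-CNF formula $\varphi$ with $n$ variables and $m\ge n$ clauses, in which each variable occurs in at most $\Delta$ clauses. The goal is to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon m$ clauses.*

Let $\alpha=\epsilon/(3\Delta)$. Given an assignment $w\in\{-1,1\}^n$, scan the clauses in order and greedily select violated clauses with disjoint variables, stopping once $\lceil\alpha n\rceil$ are selected. Call $w$ *winning* if fewer are found.

If $w$ is winning, every violated clause shares a variable with a selected one. So $w$ violates fewer than $3\Delta\alpha n\le\epsilon m$ clauses. Under the promise, a winning assignment therefore proves that $\varphi$ is satisfiable.

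### 3.1 From 3-CNF formulas to 2-action MDPs

Let $\varphi$ be satisfiable, and fix a satisfying assignment $w^*$. A variable $i$ is *wrong* if $w_i\ne w_i^*$, and *right* otherwise. Put
$$\lambda=\frac1{4n},\qquad R=\left\lceil\frac{4b}\alpha\right\rceil,\qquad\Phi_\kappa(U,Y)=(U+Y)-\frac{(U+Y)^2}2-\kappa U^2.$$

**Transitions.** The MDP $M_\varphi$ is a binary tree whose states are action histories. Play proceeds in rounds. A state determines:

- an assignment $w$, initially $(-1,\dots,-1)$;
- the set $S$ of variables *frozen* in the current round;
- the number $f$, equal to $\lambda$ times the number of flips in the current round;
- registers $(A,\sigma,\kappa)$, initially $(0,1,0)$.

At the start of a round, the state is a *winning leaf* if $w$ is winning. Otherwise, it is a *last-level leaf* if $R$ rounds have been completed. In all other cases, the round has two stages.

1. Process the $\lceil\alpha n\rceil$ selected clauses in order. For a clause on variables $i_1,i_2,i_3$, one action flips $i_3$. The other leads to an *intermediate state*, whose two actions flip $i_1$ and $i_2$ respectively. The flipped variable is frozen.
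2. Process the unfrozen variables in order. The two actions keep or flip the variable, which is then frozen.

Once every variable is frozen, the registers are updated simultaneously by
$$A\leftarrow A+\sigma\Phi_\kappa(f,0),\qquad\sigma\leftarrow(1-f)\sigma,\qquad\kappa\leftarrow\frac f{2(1-f)}.\tag{4}$$
The next round then starts with $S=\emptyset$ and $f=0$. A round takes at most $2n$ steps, so the horizon is at most $2nR+1=O(nb)$. The transitions do not depend on $w^*$.

**Rewards.** For a non-intermediate state, define
$$U=f+\lambda\,|\{i\notin S:i\text{ wrong}\}|,\qquad Y=\lambda\,|\{i\in S:i\text{ wrong}\}|,$$
$$W=1-A-\sigma\Phi_\kappa(U,Y).$$
Here $U$ measures the flips of the current round if it is completed correctly, and $Y$ measures the errors left for the next round. At a leaf, both actions lead to $\bot$ and give a Bernoulli reward with mean $W$. All other rewards are zero.

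We record some bounds. We always have $U,Y\in[0,1/4]$. At the end of a round, $\alpha/4\le f\le1/4$, so $0\le\kappa\le1/6$ throughout. Consequently,
$$\tfrac56U\le\Phi_\kappa(U,0)\le U.\tag{5}$$
Update (4) decreases $\sigma$ by $\sigma f$. By (5), it increases $A$ by between $\frac56\sigma f$ and $\sigma f$. Hence
$$\tfrac56(1-\sigma)\le A\le1-\sigma.\tag{6}$$
At a leaf $Y=0$, so $1-A-\sigma/4\le W\le1-A$. In particular, $W\in[0,1]$.

**Linear Optimal Value Functions.**

**Proposition 3.2.** *We have $V^*=W$ at every non-intermediate state. Moreover, $Q^*$ and $V^*$ are linear in $O(n^2)$ features, which can be computed from $\varphi$ and the state in time $\mathrm{poly}(n,b)$.*

*Proof.* We first check that the change of rounds preserves $W$. Just before it, $U=f$. Just after it, the pair $(U,Y)$ has become $(Y,0)$. With $\kappa'=f/(2(1-f))$, we have
$$\Phi_\kappa(f,Y)=\Phi_\kappa(f,0)+(1-f)Y-\frac{Y^2}2=\Phi_\kappa(f,0)+(1-f)\,\Phi_{\kappa'}(Y,0).$$
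So (4) leaves $W$ unchanged.

Next, consider the effect of freezing one variable.

- Flipping a wrong variable, or keeping a right one, leaves $(U,Y)$ unchanged.
- Keeping a wrong variable moves $(U,Y)$ to $(U-\lambda,Y+\lambda)$. This preserves $U+Y$ and decreases $U^2$, so $\Phi_\kappa$ does not decrease.
- Flipping a right variable moves $(U,Y)$ to $(U+\lambda,Y+\lambda)$. The derivative of $\Phi_\kappa$ in direction $(1,1)$ is $2(1-U-Y)-2\kappa U$, which is positive on $[0,1/4]^2$. So $\Phi_\kappa$ increases.

Thus no move increases $W$, and a move of the first kind preserves it. Such a move is clearly available in stage 2. In stage 1, the selected clauses are disjoint, so the current clause is still violated and its variables are unfrozen. Since $w^*$ satisfies the clause, one of these variables is wrong. Backward induction from the leaves gives $V^*=W$.

Now consider an intermediate state offering $i_1$ and $i_2$, and take $U,Y,W$ from its parent. The same case analysis gives
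$$V^*=W-\sigma\cdot\frac{(1+w_{i_1}w^*_{i_1})(1+w_{i_2}w^*_{i_2})}4\cdot\big(\Phi_\kappa(U+\lambda,Y+\lambda)-\Phi_\kappa(U,Y)\big).$$
Both $U$ and $Y$ are affine in $w^*$. So $W$ is quadratic in $w^*$, and the last factor above is affine in $w^*$.

Hence $V^*(s)$ is always a linear combination of the monomials in $w^*$ of degree at most two, together with the monomials $w^*_{i_1}w^*_{i_2}w^*_i$, where $i_1,i_2$ are the first two variables of a clause. There are at most $(n+1)^2+mn=O(n^2)$ of these.

Let $\theta$ list these monomials, and let $\psi(s)$ list their coefficients. The coefficients are rationals with $O(b\log n)$ bits, and they are computable without $w^*$. Finally, set $\psi(s,a)=\psi(s)$ at leaves and $\psi(s,a)=\psi(P(s,a))$ elsewhere. ∎

**Proposition 3.3.** *Let $b\ge2$. At a last-level leaf, $|W-(1-A)|\le2^{-b}/4$. Every policy with $V^\pi>V^*(s_0)-1/4$ ends at a winning leaf.*

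*Proof.* After $R$ rounds, $\sigma\le(1-\alpha/4)^R\le2^{-b}$, which gives the first claim. By (6), the mean reward at such a leaf is at most
$$1-A\le\tfrac16+\tfrac56\sigma<\tfrac12.$$
On the other hand, $V^*(s_0)=1-\Phi_0(U,0)\ge3/4$ by (5). ∎

### 3.2 From RL algorithms to SAT algorithms

**Proposition 3.4.** *There is a constant $C_1\ge2$ with the following property. Suppose Linear-2-RL with horizon $C_1nb$ and dimension $C_1(n^2+nb)$ can be solved in time $T$ with error probability $1/10$, from $b$-bit rewards or from at most $2^b/10$ reward samples. Then the problem in Theorem 3.1 can be solved in time $T\cdot\mathrm{poly}(n,b)$ with one-sided error $1/5$.*

*Proof.* Choose $C_1$ so that $M_\varphi$ fits these parameters, padding its features with zeros. Given $\varphi$, run the RL algorithm for at most $T$ steps, and answer its calls as follows.

- Transitions, features and non-leaf rewards are answered exactly. None of them requires $w^*$.
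- At a last-level leaf, let $\bar W$ be $1-A$ rounded down to a multiple of $2^{-b-1}$. Return $\bar W$ in the $b$-bit model, and a Bernoulli sample with mean $\bar W$ otherwise.
- If a reward is requested at a winning leaf, stop and output YES.

At the end, output YES if the returned policy reaches a winning leaf. In all other cases, output NO.

We output YES only after seeing a winning assignment, so we never err on a negative instance. Now suppose $\varphi$ is satisfiable. Proposition 3.3 gives $|\bar W-W|\le2^{-b}$ at every last-level leaf.

In the $b$-bit model, our answers are therefore legal answers for $M_\varphi$ until we stop. In the sampling model, couple our run with a run on $M_\varphi$ so that each simulated sample differs with probability at most $2^{-b}$. With probability at least $9/10$, no sample differs before we stop.

The run on $M_\varphi$ returns a good policy with probability at least $9/10$, and a good policy ends at a winning leaf by Proposition 3.3. So we output YES with probability at least $4/5$. ∎

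### 3.3 Setting of Parameters

*Proof of Theorem 1.2.* Take $C_2=C_0+2$. Since $b\le\mathrm{poly}(n)$, Proposition 3.4 turns an algorithm with time $2^{n/\log^{C_2}n}$ into one that contradicts Theorem 3.1. ∎

*Proof of Corollary 1.3.* We begin with the upper bounds. For part 1, apply Theorem 1.1 with $L=\lceil C'H\log d/\log N\rceil$, where $C'$ is a large constant and $C\ge C'$. Then $L\le H$, and the total number of calls is at most $N$. Since $N\le2^{\sqrt H}$, the running time is $\exp(O(H\log^2d/\log N))$. For part 2, take $L=\lceil CH\log d/b\rceil$, which gives time $\exp(O(H\log^2d/b))$.

For the lower bounds, duplicating an action reduces Linear-2-RL to Linear-$k$-RL. In part 1, put $b=\lceil\log_2N\rceil+4$, so that $N\le2^b/10$. In both parts, $b=b(H)$ is then nondecreasing and at most $H^{1-\Omega(1)}$.

Given $n$, let $H$ be the least integer with $H\ge C_1n\,b(H)$. Then
$$H\le\mathrm{poly}(n),\qquad H/b\le C_1n+1,\qquad d\ge H^2\ge C_1(n^2+nb).$$
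An algorithm with running time $2^{H/(b\log^{C_2+1}H)}$ would therefore solve the instances of Theorem 1.2, after padding, in time $2^{n/\log^{C_2}n}$ for all large $n$. This is impossible under rETH. ∎
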